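\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{THEOREM}
\newtheorem{definition}[theorem]{DEFINITION}
\newtheorem{lemma}[theorem]{LEMMA}
\newcommand{\one}{\mathbf{1}}

\title{A Coin-Counting Proof of Convergence for\\
Random Walk Estimation Using Neighbors' Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random walk on a social network can often read the properties of adjacent
nodes at no extra cost. Hasegawa, Hironaka, and Shudo gave an algorithm that
adds such nodes to the sample sequence, and proved that its reweighted average
converges almost surely to the average over the whole graph. Their proof
analyzes a Markov chain on pairs of nodes. We give a shorter proof that does
not need this chain. The walk is obtained from the sample sequence by keeping
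each sample with a fixed probability, so the strong law for coin tosses forces
the two sequences to have the same limiting frequencies. The argument covers
every finite weakly connected directed graph, every initial state, and the
entire range of the sampling parameter.
\end{abstract}

\section{Introduction}

Online social networks (OSNs) are usually accessible only through an
application programming interface (API) that answers a limited number of
queries. Features such as the average degree must therefore be estimated from
a sample. A simple random walk (SRW) is well suited to this task. It visits
nodes in proportion to their degrees, and weighting each visit by the inverse
degree removes the bias in the limit~\cite{gjoka,ribeiro}.

Some APIs return the degrees and properties of all adjacent nodes in a single
reply. Hasegawa et al.~\cite{hhs} use this information by letting the walker,
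with probability $\alpha$, sample an adjacent node without moving to it. Their
main theorem~\cite[Theorem 14]{hhs} says that inverse-degree weighting still
gives the correct limit. The sample sequence is in general not a Markov chain,
so they pass to a chain on pairs of nodes. They show that it is ergodic, verify
a formula for its stationary distribution in two cases, and evaluate the
weighted sums under that distribution.

In this study, we prove the same theorem by counting coin tosses. We regard the
walk as a random subsample of the sample sequence: whenever a node is sampled,
a coin decides whether the walker moves there. In the long run, the visits to
any node are thus a fraction $1-\alpha$ of its samples. This fraction is the
same for all nodes, and it cancels from the estimator.

\section{Preliminaries}

This section fixes the notation, describes the algorithm of~\cite{hhs}, and
states the textbook facts on which the proof relies.

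\subsection{Definitions and Notations}

Let $G=(V,E)$ be a finite, weakly connected directed graph with $n$ nodes and
at least one edge. For $u,v\in V$, put
\[
  m(u,v)=\one_{(u,v)\in E}+\one_{(v,u)\in E},\qquad
  d(u)=\sum_{v\in V}m(u,v),\qquad
  P(u,v)=\frac{m(u,v)}{d(u)}.
\]
The function $m$ is symmetric. The number $d(u)\ge1$ is the in-degree plus the
out-degree of $u$, written $d_{\mathrm{sum}}(u)$ in~\cite{hhs}. A uniform
choice from the concatenated lists of out-neighbors and in-neighbors of $u$ has
distribution $P(u,\cdot)$.

\subsection{Model}\label{sec:model}

Fix $0\le\alpha<1$. The state of the algorithm is $Z_s=(X_s,X'_s)$, where $X_s$
is called the \emph{staying node} and $X'_s$ the \emph{sampling node}. The
initial state $Z_1$ is arbitrary. Each step $s\ge2$ uses fresh randomness as
follows.
\begin{enumerate}
\item Draw the sample $X'_s$ from $P(X_{s-1},\cdot)$.
\item Toss an independent coin that shows heads with probability $1-\alpha$.
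  On heads, set $X_s=X'_s$; we call this a \emph{move} to $X'_s$. On tails, set
  $X_s=X_{s-1}$.
\end{enumerate}
Heads and tails correspond to transition sampling and adjacent node sampling
in~\cite[Algorithm 1]{hhs}. That algorithm tosses the coin first, but then
draws from the same list on either outcome, so it generates the same process.
As in the original theorem, we let the process run without a query limit.

\subsection{Markov Chain Basics}

We use the strong law of large numbers for coin tosses: in a sequence of
independent tosses with heads probability $p$, the proportion of heads tends to
$p$ almost surely (a.s.). We also recall its counterpart for Markov
chains~\cite[Sections 1.7 and 1.10]{norris}, which does not require
aperiodicity.

\begin{theorem}\label{thm:ergodic}
An irreducible Markov chain on a finite set has a unique stationary
distribution $\rho$. For every initial state and every state $v$, the
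proportion of the first $k$ steps that end at $v$ tends to $\rho(v)$ a.s.\ as
$k\to\infty$.
\end{theorem}

\subsection{Random Walk Sampling}

By SRW we mean the Markov chain on $V$ with transition matrix $P$. The
following fact is classical.

\begin{lemma}\label{lem:srw}
The unique stationary distribution of SRW is $\rho(v)=d(v)/(2|E|)$, and the
proportion of its first $k$ steps that end at $v$ tends to $\rho(v)$ a.s.
\end{lemma}

\begin{proof}
Weak connectivity makes $P$ irreducible, and
$\sum_u d(u)P(u,v)=\sum_u m(u,v)=d(v)$. Apply Theorem~\ref{thm:ergodic}.
\end{proof}

\section{Proposed Proof}

We first compare the samples of each node with the moves to it, and then deduce
the convergence of the estimator.

\subsection{The Walk as a Subsample of the Sample Sequence}

\begin{definition}
Among steps $2,\dots,t$, let $S_t(v)$ be the number that sample $v$, let
$M_t(v)$ be the number that move to $v$, and let $K_t=\sum_vM_t(v)$ be the
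total number of moves.
\end{definition}

\begin{lemma}\label{lem:count}
Almost surely, $K_t\to\infty$ and, for every $v\in V$,
\[
  \text{(i)}\quad \frac{M_t(v)}{K_t}\to\frac{d(v)}{2|E|},
  \qquad\qquad
  \text{(ii)}\quad \frac{M_t(v)}{S_t(v)}\to1-\alpha .
\]
\end{lemma}

\begin{proof}
(i) Whatever the past, a walker staying at $u$ makes its next move to $v$ with
probability $\sum_{r\ge0}\alpha^r(1-\alpha)P(u,v)=P(u,v)$, where $r$ counts the
intervening tails. Hence there are a.s.\ infinitely many moves, and they form
an SRW. Apply Lemma~\ref{lem:srw} along $k=K_t$.

(ii) Give each node its own infinite sequence of coins, all tossed
independently in advance, and use the $j$-th coin of $v$ in the $j$-th step
that samples $v$. Every step reveals a previously unseen coin, so the law of
the process is unchanged. Now $M_t(v)$ is exactly the number of heads among the
first $S_t(v)$ coins of $v$. By (i), $S_t(v)\ge M_t(v)\to\infty$, so (ii) is
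the strong law for these coins.
\end{proof}

\subsection{Feature Estimation}

We can now prove the theorem of Hasegawa et al.~\cite[Theorem 14]{hhs}. In
their notation, $w(Z_s)=1/d(X'_s)$, $g(Z_s)=f(X'_s)$, and the limit below is
$\mathbb{E}_u(f)$.

\begin{theorem}\label{thm:main}
For every $0\le\alpha<1$, every initial state, and every
$f:V\to\mathbb{R}$, as $t\to\infty$,
\[
  \frac{\sum_{s=1}^t f(X'_s)/d(X'_s)}{\sum_{s=1}^t 1/d(X'_s)}
  \to\frac1n\sum_{v\in V}f(v)\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Dividing (i) by (ii) shows that $S_t(v)/(d(v)K_t)$ tends a.s.\ to the constant
$c=1/(2|E|(1-\alpha))>0$, which does not depend on $v$. Grouping the samples by
node, we get
\[
  \frac1{K_t}\sum_{s=1}^t\frac{f(X'_s)}{d(X'_s)}
  =\frac{f(X'_1)}{d(X'_1)K_t}+\sum_{v\in V}f(v)\,\frac{S_t(v)}{d(v)K_t}
  \to c\sum_{v\in V}f(v).
\]
For $f\equiv1$ the limit is $cn$. Take the quotient.
\end{proof}

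\section{Discussion}

The proof above dispenses with all three stages of the original argument: the
ergodicity of the chain on pairs~\cite[Theorem 5]{hhs}, the verification of its
stationary distribution~\cite[Appendix A]{hhs}, and the computation of
expectations over pairs~\cite[Appendix B]{hhs}. No stronger tool takes their
place. The law of large numbers for Markov chains is also quoted in~\cite{hhs},
and we apply it only to the ordinary SRW. Even this use can be avoided:
Appendix~\ref{app:srw} derives Lemma~\ref{lem:srw} from the strong law for coin
tosses in a few lines.

Boundary cases need no separate treatment. When $\alpha=0$, the chain on pairs
never enters a state with $X_s\ne X'_s$, and on a bipartite graph the walk is
periodic, so an argument through the ergodicity of that chain has to be
adjusted. When $G$ has self-loops, the equality $X_s=X'_s$ no longer identifies
the moves. Neither issue affects Lemma~\ref{lem:count}.

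The stationary distribution found in~\cite[Theorems 5 and 10]{hhs} plays no
part in our proof. For completeness, we note that it too follows quickly from
the description in Section~\ref{sec:model}.

\begin{theorem}\label{thm:stationary}
The chain $\{Z_s\}$ on $\Omega=\{(u,v):u=v\text{ or }m(u,v)>0\}$ has the unique
stationary distribution
\[
  \pi(u,v)=\frac{\alpha\,m(u,v)+(1-\alpha)\,d(v)\,\one_{u=v}}{2|E|}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:stationary}.
\end{proof}

For a graph without self-loops we have $m(v,v)=0$, and this is the formula
of~\cite{hhs}.

\section{Related work}

We begin with graph sampling. The algorithm, the estimator, and
Theorems~\ref{thm:main} and~\ref{thm:stationary} are due to Hasegawa et
al.~\cite{hhs}. Ribeiro and Towsley~\cite{ribeiro} proved almost sure
convergence of inverse-degree weighting for the ordinary walk, which is the
case $\alpha=0$. Wang et al.~\cite{wang} gave convergent estimators that sum
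over all neighbors of each visited node. Their summands are functions of the
walker's position, so the ergodic theorem applies directly. In our setting,
both the number and the choice of the sampled neighbors are random.

The algorithm can also be viewed as an acceptance--rejection method that
accepts with constant probability and keeps all proposals. Schuster and
Klebanov~\cite{schuster} and Rudolf and Sprungk~\cite{rudolf} proved laws of
large numbers for reweighted proposals on general state spaces. Like Hasegawa
et al., they analyze a chain on pairs. Delmas and Jourdain~\cite{delmas} proved
the consistency of waste-recycling estimators, which average each proposal with
the current state. Theorem~\ref{thm:main} can be deduced from their
Proposition~2.1 by subtracting the contribution of the current states. They
prove that proposition through the Poisson equation and a strong law for
martingales, neither of which is needed here.

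The ingredients of our argument are known in other settings. Douc and
Robert~\cite{douc}, among others, work with the chain of accepted moves.
Lemma~\ref{lem:count}(ii) is an elementary instance of the queueing principle
that Bernoulli arrivals see time averages (see El-Taha~\cite{eltaha}), the
discrete form of a theorem of Wolff~\cite{wolff}. Here the moves act as the
arrivals, and we infer the time averages from what they see. Attaching a stack
of random choices to each node is a standard device, used for example by
Diaconis and Fulton~\cite{diaconis} and Wilson~\cite{wilson}. Our contribution
is the observation that this subsampling principle reduces
Theorem~\ref{thm:main} to the visit frequencies of SRW.

\section{Conclusion}

We gave a short proof that the estimator of Hasegawa et al.\ converges almost
surely, under the original hypotheses. The moves form an SRW and therefore
reach nodes in proportion to their degrees. At every node they make up the same
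limiting fraction of the samples. The samples thus have the same degree bias as
the walk, and the same weights remove it.

\begin{thebibliography}{99}

\bibitem{delmas}
J.-F. Delmas and B. Jourdain. 2009. Does waste recycling really improve the
multi-proposal Metropolis--Hastings algorithm? An analysis based on control
variates. \emph{Journal of Applied Probability} 46. Numbering as in
arXiv:math/0611949.

\bibitem{diaconis}
P. Diaconis and W. Fulton. 1991. A growth model, a game, an algebra, Lagrange
inversion, and characteristic classes. \emph{Rend. Sem. Mat. Univ. Politec.
Torino} 49, 95--119.

\bibitem{douc}
R. Douc and C. P. Robert. 2011. A vanilla Rao--Blackwellization of
Metropolis--Hastings algorithms. \emph{Annals of Statistics} 39.
arXiv:0904.2144.

\bibitem{eltaha}
M. El-Taha. 2024. On BASTA for discrete-time queues. arXiv:2410.05032.

\bibitem{gjoka}
M. Gjoka, M. Kurant, C. T. Butts, and A. Markopoulou. 2011. Practical
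recommendations on crawling online social networks. \emph{IEEE Journal on
Selected Areas in Communications} 29, 9, 1872--1892.

\bibitem{hhs}
T. Hasegawa, S. Hironaka, and K. Shudo. 2024. Estimation of graph features
based on random walks using neighbors' properties. arXiv:2409.08599.

\bibitem{norris}
J. R. Norris. 1997. \emph{Markov Chains}. Cambridge University Press.

\bibitem{ribeiro}
B. Ribeiro and D. Towsley. 2010. Estimating and sampling graphs with
multidimensional random walks. In \emph{Proceedings of the ACM Internet
Measurement Conference}. arXiv:1002.1751.

\bibitem{rudolf}
D. Rudolf and B. Sprungk. 2018. On a Metropolis--Hastings importance sampling
estimator. arXiv:1805.07174.

\bibitem{schuster}
I. Schuster and I. Klebanov. 2018. Markov chain importance sampling -- a highly
efficient estimator for MCMC. arXiv:1805.07179.

\bibitem{wang}
P. Wang, J. Zhao, B. Ribeiro, J. C. S. Lui, D. Towsley, and X. Guan. 2013.
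Practical characterization of large networks using neighborhood information.
arXiv:1311.3037.

\bibitem{wilson}
D. B. Wilson. 1996. Generating random spanning trees more quickly than the
cover time. In \emph{Proceedings of the 28th ACM Symposium on Theory of
Computing}, 296--303.

\bibitem{wolff}
R. W. Wolff. 1982. Poisson arrivals see time averages. \emph{Operations
Research} 30, 2, 223--231.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:srw} from Coin Tosses}\label{app:srw}

This optional appendix replaces the appeal to Theorem~\ref{thm:ergodic} by a
standard counting argument.

Generate SRW by giving each node $u$ an independent sequence of independent
draws from $P(u,\cdot)$, to be used on successive departures from $u$. Let
$L_k(u)$ be the number of departures from $u$ in the first $k$ steps. Whether a
draw at $u$ equals $v$ is a coin toss. Hence, a.s., the number of those steps
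that go from $u$ to $v$ is $L_k(u)P(u,v)+o(k)$; this holds trivially if
$L_k(u)$ stays bounded. The numbers of arrivals at and departures from $v$
differ by at most one, so
\[
  L_k(v)=\sum_{u\in V}L_k(u)P(u,v)+o(k).
\]
Thus every limit point of the probability vectors $L_k/k$ is stationary for
$P$.

If $\mu$ is any stationary distribution, then the symmetry of $m$ shows that
$h=\mu/d$ satisfies $h(v)=\sum_uP(v,u)h(u)$. If $h$ attains its maximum at $v$,
it therefore attains it at every neighbor of $v$. By weak connectivity $h$ is
constant, so $\mu=\rho$. Compactness now gives $L_k/k\to\rho$ a.s., and the
arrival frequencies have the same limit. \qed

\section{Proof of Theorem~\ref{thm:stationary}}\label{app:stationary}

If $X_s$ has distribution $\mu$, then by Section~\ref{sec:model} the state
$Z_{s+1}$ has distribution
\[
  \Phi_\mu(u,v)=\alpha\,\mu(u)P(u,v)+(1-\alpha)\,(\mu P)(v)\,\one_{u=v},
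\]
whose first marginal is $\alpha\mu+(1-\alpha)\mu P$. The stationary
distributions of $\{Z_s\}$ are therefore exactly the $\Phi_\mu$ for which
$\mu=\alpha\mu+(1-\alpha)\mu P$. Since $\alpha<1$, this condition says
$\mu=\mu P$, which by Lemma~\ref{lem:srw} means $\mu=\rho$. Substitution gives
$\Phi_\rho=\pi$. \qed

\end{document}
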